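\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\TDeg}{\widehat{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\last}{\mathrm{end}}

\title{A Short Proof of Rapid Mixing for Colorings\\ of Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Glauber dynamics on the $k$-colorings of the random graph $G(n,d/n)$, where $d$ is a large constant. Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda (2018) proved that its mixing time is $O(n^{2+1/\log d})$ with high probability when $k\geq(\alpha+\eps)d$, where $\alpha=1.7632\ldots$ solves $\alpha=e^{1/\alpha}$. Li and Yang (2026) reached $k\geq(1+\eps)d$ with an unspecified exponent, and Schiller (2026) did so with an exponent close to $2$. All three proofs are long. We give a short and elementary proof of the theorem of Efthymiou et al., with exponent $2+O(\log d/\sqrt d)$. It needs no partition of the graph into buffered blocks and no analysis of mixing or correlation decay on trees. The main step uses three linear inequalities to bound the total influence of any vertex by $O(\log n/k)$.
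\end{abstract}

\section{Introduction}

Gibbs distributions are commonly sampled by running a local Markov chain, and proper colorings are a standard example on which methods for analyzing such chains are compared. Let $G=(V,E)$ have $n$ vertices, let $\Omega$ be its set of proper $k$-colorings, and let $\pi$ be uniform on $\Omega$. A step of the (heat-bath) \emph{Glauber dynamics} picks a uniformly random vertex and gives it a uniformly random color among those absent from its neighborhood. The \emph{mixing time} $\Tmix$ is the first time at which the chain is within total variation distance $1/4$ of $\pi$, whatever its initial state.

On graphs of maximum degree $\Delta$, polynomial mixing was shown by Jerrum \cite{Jerrum} for $k>2\Delta$ and by Vigoda \cite{Vigoda} for $k>11\Delta/6$. The solution $\alpha=1.7632\ldots$ of $\alpha=e^{1/\alpha}$ entered the subject through the local uniformity estimates of Dyer and Frieze \cite{DF}. For triangle-free graphs it is also the ratio $k/\Delta$ above which Goldberg, Martin and Paterson \cite{GMP} proved strong spatial mixing, and above which \cite{CGSV,FGYZ} proved spectral independence. A recent preprint of Mizgerd \cite{Mizgerd} obtains polynomial mixing for all $k\geq\Delta+2$.

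None of these results applies to $G(n,d/n)$ with $d$ and $k$ constant, because this graph has vertices of degree $\Theta(\log n/\log\log n)$. Following Dyer et al.\ \cite{DFFV}, Mossel and Sly \cite{MS} showed that a constant number of colors nevertheless suffices, and Efthymiou \cite{Efthymiou} showed that $k>11d/2$ does. Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda \cite{EHSV} then obtained mixing time $O(n^{2+1/\log d})$ for $k\geq(\alpha+\eps)d$. They surround the high degree vertices by deep tree-like blocks, couple the resulting block dynamics after a burn-in period, and bound the relaxation time inside each block recursively.

Two recent papers need fewer colors. Li and Yang \cite{LY} treat $k\geq(1+\eps)d$. They use correlation decay on trees from \cite{CLMM}, a comparison with marked Galton--Watson trees, and a block factorization theorem for entropy. Their exponent is an unspecified function of $\eps,d,k$, so their theorem does not imply that of \cite{EHSV}. Schiller \cite{Schiller} treats $k\geq d+d^{1/2+\gamma}$, for $0<\gamma\leq1/2$, with exponent $2+O_\gamma(d^{-\gamma}\log k)$. This does imply it for $k=O(d)$. His proof, of over sixty pages, refines the block partition of \cite{EHSV}, proves a Bochner inequality for the block dynamics from covariance bounds on tree and unicyclic blocks, and handles the inside of each block with a hierarchy of separators.

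Our purpose is to give a short proof of the theorem of \cite{EHSV}, in the following form.

\begin{theorem}\label{thm:main}
Given $\eps>0$, there are constants $C$ and $d_0$ with the following property. If $d>d_0$ is fixed and $k\geq(\alpha+\eps)d$, then with probability $1-o(1)$ the Glauber dynamics on the $k$-colorings of $G(n,d/n)$ is ergodic and
\[
\Tmix\leq n^{2+C(\log d)/\sqrt d}\leq n^{2+1/\log d}.
\]
\end{theorem}

The plan is to bound the total influence of a vertex, to deduce that one may fix the colors of a random set containing most low degree vertices, and to analyze the small components that are left. This plan is due to Chen, Liu and Vigoda \cite{CLV}, and Bez\'akov\'a, Galanis, Goldberg and \v{S}tefankovi\v{c} \cite{BGGS} adapted it to two-spin systems on $G(n,d/n)$. The work closest to ours is that of Li and Yang \cite{LY}, who carry it out for colorings. As they do, we leave the high degree vertices and their neighbors unfixed.

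Our contribution lies in the two estimates that this plan requires. The first is a bound of $O(\log n/k)$ on the total influence, where the implied constant does not depend on $d$. We start from the recursive coupling of \cite{GMP}, written as a sum over paths as in \cite{FGYZ}. In \cite{Efthymiou,EHSV,Schiller} a high degree vertex is charged a multiplicative factor, which a long buffer of low degree vertices must then offset. We charge it an additive term instead, and no such buffer is needed. The second estimate concerns the components that are left. Each of them turns out to be an independent set attached to a core of $O(\log n/\sqrt k)$ vertices. The core is so small that we can afford to lose a power of the number of its colorings, and this replaces the recursive analysis inside blocks.

\medskip\noindent
{\bf Outline of paper.}
Section \ref{sec:block} states the intermediate results and derives Theorem \ref{thm:main} from them. The influence bound is proved in Section \ref{sec:influence} and converted into a variance inequality in Section \ref{sec:variance}. Section \ref{sec:comparison} deals with the small components. Two first moment calculations for $G(n,d/n)$ are in Appendix \ref{sec:gnp}.

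\medskip\noindent
{\bf Notation.}
We fix $\eps$, and we may assume $\eps\leq1$. Constants in $O(\cdot)$ depend only on $\eps$, and $d$, hence also $k$, is sufficiently large in terms of $\eps$. We assume throughout that
\[
k\leq\log n.
\]
This is automatic for constant $k$. If $k>\log n$, then with high probability $k$ is at least three times the maximum degree, and the classical coupling gives $\Tmix=O(n\log n)$ \cite{Jerrum,BD}.

Put $\TDeg=k/(\alpha+\eps/2)$, so that $\TDeg\geq k/3$ and $k-\TDeg\geq k/3+1$. A vertex has \emph{low degree} if its degree is at most $\TDeg$. Let $H$ be the set of the remaining, \emph{high degree}, vertices, and let $N[H]$ consist of $H$ and its neighbors. For $A\subseteq V$ let
\[
W(A)=\sum_{v\in A\cap H}\deg(v).
\]
A nonempty set of vertices is \emph{connected} if it induces a connected subgraph. Paths are self-avoiding, and $U-u$ means $U\setminus\{u\}$. For $f:\Omega\to\mathbb{R}$, $\sigma\sim\pi$ and $U\subseteq V$, write
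\[
\cV_U(f)=\E\big[\Var(f\mid\sigma_{V\setminus U})\big],\qquad \cV_v=\cV_{\{v\}}.
\]
For two distributions $\nu,\nu'$ on $[k]^U$, let $D(\nu,\nu')$ be the sum, over $v\in U$, of the total variation distance between their marginals at $v$. It is jointly convex and satisfies the triangle inequality.

\section{Rapid mixing from a random block}\label{sec:block}

We use only two properties of the random graph. Let $r=\log n/(2\log k)$, and note that $r$ is large because $\log n\geq k$.

\begin{definition}[Sparse graph]
For $c>0$, a graph on $n$ vertices is \emph{$c$-sparse} if:
\begin{enumerate}
\item[(G1)] every set $A$ of at most $r$ vertices spans at most $|A|$ edges;
\item[(G2)] $\sum_{A}k^{-2|A|}e^{cW(A)}\leq n^2$, where the sum is over all connected sets $A$.
\end{enumerate}
\end{definition}

Keeping a single term in (G2) gives
\begin{equation}\label{eq:W}
W(A)\leq\tfrac2c\,(|A|\log k+\log n)\qquad\text{for every connected }A.
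\end{equation}

\begin{lemma}\label{lem:gnp}
There is $c=c(\eps)>0$ such that, with probability $1-o(1)$, the graph $G(n,d/n)$ is $c$-sparse and $k$-colorable.
\end{lemma}

We prove this in Appendix \ref{sec:gnp}. Until then, $G$ is a fixed graph satisfying the conclusion of Lemma \ref{lem:gnp}. Our main estimate, proved in Section \ref{sec:influence}, is the following.

\begin{theorem}[Total influence]\label{thm:influence}
There is $\eta=O(\log n/k)$ for which the following holds. Let $u\in U\subseteq V$, and let $\nu$ be the law of $\sigma_U$ under $\pi$ given any feasible coloring of $V\setminus U$. If the colors $a,b$ have positive $\nu$-probability at $u$, then
\[
D\big(\nu(\,\cdot\mid\sigma_u=a),\ \nu(\,\cdot\mid\sigma_u=b)\big)\leq\eta.
\]
\end{theorem}

Now let $R\subseteq V$ contain each vertex independently with probability $\theta=e^{-\sqrt k}$, and define the random block
\[
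U_R=N[H]\cup R.
\]
The next two propositions say that resampling $U_R$ removes a fair share of the variance, and that it can usually be simulated by single-site updates. They are proved in Sections \ref{sec:variance} and \ref{sec:comparison}.

\begin{proposition}\label{prop:block}
Every $f$ satisfies $\Var(f)\leq\theta^{-\eta}\,\E_R[\cV_{U_R}(f)]$.
\end{proposition}

\begin{proposition}\label{prop:comparison}
There is $M=n^{O(\log k/\sqrt k)}$ such that, with probability at least $1-1/n$ over $R$, every $f$ satisfies $\cV_{U_R}(f)\leq M\sum_{v\in V}\cV_v(f)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We always have $\cV_{U_R}(f)\leq\Var(f)$, so the two propositions give
\[
\Var(f)\leq\theta^{-\eta}\Big(M\sum_v\cV_v(f)+\frac1n\Var(f)\Big).
\]
Since $\theta^{-\eta}=n^{O(1/\sqrt k)}\leq n/2$, we get $\Var(f)\leq2\theta^{-\eta}M\sum_v\cV_v(f)$. The Dirichlet form of the Glauber dynamics is $\frac1n\sum_v\cV_v(f)$. Hence the chain is irreducible, and its inverse spectral gap $T_{\rm rel}$ is at most $n^{1+O(\log k/\sqrt k)}$. Its transition operator is an average of orthogonal projections, so it has no negative eigenvalues. For such a chain $\Tmix\leq\lceil T_{\rm rel}\log(4|\Omega|)\rceil$ \cite[Chapter 12]{LP}. As $|\Omega|\leq k^n$, this is $n^{2+O(\log k/\sqrt k)}$. Finally, $\log k/\sqrt k\leq\log d/\sqrt d$.
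\end{proof}

\section{Influences for $k>1.76...d$ - Proof of Theorem \ref{thm:influence}}\label{sec:influence}

\subsection{Boundary conditions and local uniformity}

As in \cite{GMP}, we will change the color of a vertex one incident edge at a time. A \emph{boundary condition} $\tau$ for $U\subseteq V$ therefore labels each edge between $U$ and $V\setminus U$ with a color. Because of the high degree vertices, there may be no proper coloring of $U$ that avoids these labels. The following definition lets us ignore this.

A \emph{conflict} of $\sigma\in[k]^U$ is a monochromatic edge inside $U$, or a boundary edge whose label is the color of its endpoint in $U$. Let $\pi_U^\tau$ be uniform on the assignments with the \emph{fewest conflicts}. For $U=V$ this is $\pi$. We record two facts.
\begin{enumerate}
\item[(F1)] Conditioning $\pi^\tau_U$ on feasible colors for $A\subseteq U$ gives $\pi^{\tau'}_{U\setminus A}$. Here $\tau'$ labels each edge from $A$ by the color of its endpoint in $A$, and agrees with $\tau$ elsewhere. This holds because the conflicts that do not touch $U\setminus A$ are determined by the conditioning.
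\item[(F2)] Under $\pi_U^\tau$, no conflict touches a low degree vertex of $U$. Otherwise we could recolor that vertex and reduce the number of conflicts.
\end{enumerate}
For $w\in U$ define
\[
p(U,w)=\begin{cases}1&\text{if }w\in H,\\ \max_{\tau,a}\pi_U^\tau(\sigma_w=a)&\text{otherwise.}\end{cases}
\]
The next lemma is the standard estimate behind the constant $\alpha$; compare \cite{DF,GMP}.

\begin{lemma}[Local uniformity]\label{lem:uniformity}
There is $\delta=\delta(\eps)\in(0,1)$ such that, for every low degree vertex $w\in U$:
\begin{enumerate}
\item[(a)] $p(U,w)\leq3/k$;
\item[(b)] if $w$ has $m$ neighbors in $U$, all of low degree, then $m\,p(U,w)\leq1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F1) and (F2), given all other colors, $\sigma_w$ is uniform on at least $k-\TDeg$ colors. This proves (a).

For (b), the neighbors of $w$ span at most one edge, by (G1). So there is an independent set $I$ of at least $m-1$ neighbors of $w$ in $U$. Condition on the colors outside $I\cup\{w\}$. By (F1) and (F2), what remains is a uniformly random proper coloring of a star from lists $L_x$. These lists satisfy $|L_x|\geq k/3+1$ for $x\in I$, and $q:=|L_w|\geq k-\TDeg+m-1$. Since $m\leq\TDeg$, we have $m/q\leq y:=\TDeg/(k-1)$.

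The center receives $a\in L_w$ with probability proportional to
\[
z_a=\prod_{x\in I:\ a\in L_x}\Big(1-\frac1{|L_x|}\Big)\leq1.
\]
The arithmetic-geometric mean inequality and the bound $(1-1/s)^s\geq e^{-s/(s-1)}$ give
\[
\sum_{a\in L_w}z_a\ \geq\ q\prod_{x\in I}\Big(1-\frac1{|L_x|}\Big)^{|L_x|/q}\ \geq\ q\,e^{-(1+3/k)m/q}.
\]
Hence $m\,p(U,w)\leq ye^{(1+3/k)y}$. As $k\to\infty$, this tends to $e^{1/\alpha'}/\alpha'<1$, where $\alpha'=\alpha+\eps/2$.
\end{proof}

\subsection{Reduction to a sum over paths}

Fix $U$. We give a path $P=(u_0,\dots,u_\ell)$ of length $\ell\geq0$ in $G[U]$ the weight
\[
\rho(P)=\prod_{i=1}^{\ell}p\big(U\setminus\{u_0,\dots,u_{i-1}\},\,u_i\big).
\]
Let $J(U,u)$ be the total weight of the paths in $G[U]$ that start at $u$. The path of length $0$ has weight $1$, so
\begin{equation}\label{eq:recursion}
J(U,u)=1+\sum_{w\in U:\ uw\in E}p(U-u,w)\,J(U-u,w).
\end{equation}
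The following is the recursive coupling of \cite{GMP,FGYZ}, applied to the measures $\pi_U^\tau$.

\begin{lemma}\label{lem:coupling}
Let $u\in U$, and let $\tau,\tau'$ be boundary conditions for $U'=U-u$ that differ only on edges at $u$. Then $D(\pi^\tau_{U'},\pi^{\tau'}_{U'})\leq J(U,u)-1$.
\end{lemma}

\begin{proof}
We use induction on $|U|$, the case $U=\{u\}$ being trivial. By \eqref{eq:recursion} and the triangle inequality, it suffices to prove
\begin{equation}\label{eq:oneedge}
D(\pi^\tau_{U'},\pi^{\tau'}_{U'})\leq p(U',w)\,J(U',w)
\end{equation}
when $\tau$ and $\tau'$ differ on a single edge $uw$, which they label $a$ and $b$.

We claim that the two marginals at $w$ are within total variation distance $p(U',w)$. This is trivial for $w\in H$. For $w\notin H$, let $\Omega_0$ be the set of assignments of $U'$ with the fewest conflicts when the edge $uw$ is ignored. Any member of $\Omega_0$ can be recolored at $w$ so that it avoids $a$ and stays in $\Omega_0$. Thus $\pi^\tau_{U'}$ is uniform on $\Omega_a=\{\sigma\in\Omega_0:\sigma_w\neq a\}$, and likewise $\pi^{\tau'}_{U'}$ is uniform on $\Omega_b$. If, say, $|\Omega_a|\geq|\Omega_b|$, the total variation distance between the two measures is
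\[
|\Omega_a\setminus\Omega_b|/|\Omega_a|=\pi^\tau_{U'}(\sigma_w=b)\leq p(U',w).
\]
This proves the claim.

Couple the two colors of $w$ optimally and condition on them. If they agree, then by (F1) the two conditional laws coincide. If they differ, the boundary conditions on $U'-w$ differ only on edges at $w$. In that case $U'-w$ contributes at most $J(U',w)-1$ to $D$ by induction, and $w$ contributes $1$. Convexity of $D$ now gives \eqref{eq:oneedge}.
\end{proof}

By (F1) and Lemma \ref{lem:coupling}, the distance in Theorem \ref{thm:influence} is at most $J(U,u)$. The theorem therefore reduces to the next proposition.

\begin{proposition}\label{prop:paths}
$J(U,u)=O(\log n/k)$ for all $u\in U\subseteq V$.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:paths}}

Choose $(U,u)$ to maximize $J$, and call the maximum $J^*$. Let $\cP$ be the set of paths in $G[U]$ that start at $u$ and have length at most $h=\lfloor r/3\rfloor$. For $P\in\cP$, let $\last(P)$ be its last vertex, and let $m(P)$ be the number of paths in $\cP$ that extend $P$ by one vertex. If $P$ has positive length, let $P^-$ be $P$ without its last vertex. Define
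\[
S=\sum_{P\in\cP}\rho(P),\qquad
X=\sum_{P\in\cP}\rho(P)\,m(P),\qquad
Y=\sum_{P\in\cP:\ \last(P)\in H}\rho(P)\deg(\last(P)).
\]
Note that $X$ is also the sum of $\rho(P^-)$ over the paths $P\in\cP$ of positive length. We claim that
\begin{align}
S&\leq1+\tfrac3k(X+Y),\label{eq:S}\\
X&\leq k+(1-\delta)X+2Y,\label{eq:X}\\
Y&\leq\tfrac4c\,(S\log k+\log n).\label{eq:Y}
\end{align}

Let us first see that these suffice. By \eqref{eq:S} and \eqref{eq:X}, $S=O(1+Y/k)$. Substituting \eqref{eq:Y} gives
\[
S=O\Big(1+\frac{\log k}{k}\,S+\frac{\log n}{k}\Big).
\]
Since $k$ is large and $k\leq\log n$, it follows that $S=O(\log n/k)$. In particular $S\leq h/2$, as $h\geq\log n/(8\log k)$. So for some $\ell\in\{1,\dots,h\}$ the paths of length exactly $\ell$ have total weight at most $1/2$. If $P$ is one of them, the paths in $G[U]$ that begin with $P$ have total weight $\rho(P)\,J(U\setminus P^-,\last(P))\leq\rho(P)J^*$. Hence
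\[
J^*\leq S+J^*/2,
\]
and $J^*\leq2S=O(\log n/k)$, as required. (A self-bounding step of this kind also appears in the local coupling of \cite{CLMM}.) We now verify the three inequalities.

\medskip\noindent
\emph{Proof of \eqref{eq:S}.} Let $P$ have positive length. If $\last(P)\notin H$, then $\rho(P)\leq\frac3k\rho(P^-)$ by Lemma \ref{lem:uniformity}(a). If $\last(P)\in H$, then $\rho(P)\leq\frac3k\rho(P)\deg(\last(P))$, because $\TDeg\geq k/3$.

\medskip\noindent
\emph{Proof of \eqref{eq:X}.} Divide the paths with $m(P)>0$ into three classes.
\begin{itemize}
\item $\last(P)\in H$. Since $m(P)\leq\deg(\last(P))$, this class contributes at most $Y$ to $X$.
\item $\last(P)\notin H$, but some one-vertex extension $P'$ of $P$ ends in $H$. Then $\rho(P)=\rho(P')$ and $m(P)\leq\TDeg<\deg(\last(P'))$. As $P'$ determines $P$, this class also contributes at most $Y$.
\item Neither $P$ nor any of its one-vertex extensions ends in $H$. If $P$ has length $0$, it contributes at most $k$. Otherwise Lemma \ref{lem:uniformity}(b), applied in $U\setminus P^-$, gives $\rho(P)m(P)\leq(1-\delta)\rho(P^-)$. So this class contributes at most $k+(1-\delta)X$.
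\end{itemize}

\noindent
\emph{Proof of \eqref{eq:Y}.} Each vertex is the end of at most two paths in $\cP$. Indeed, three such paths would have a connected union with at most $r$ vertices and more than one cycle, contrary to (G1). For $t\in[0,1)$, let $\cP_t=\{P\in\cP:\rho(P)>t\}$, and let $A_t$ be the set of ends of these paths. Extending a path never increases its weight, so $\cP_t$ is closed under taking initial segments. Thus $A_t$ is connected, and \eqref{eq:W} gives
\[
\sum_{P\in\cP_t:\ \last(P)\in H}\deg(\last(P))\ \leq\ 2W(A_t)\ \leq\ \tfrac4c\,(|\cP_t|\log k+\log n).
\]
Integrating over $t\in[0,1)$ yields \eqref{eq:Y}. \hfill$\Box$

\section{From influences to variance - Proof of Proposition \ref{prop:block}}\label{sec:variance}

This section is the usual local-to-global argument for spectral independence \cite{AL,ALO,FGYZ}, phrased as conservation of variance under random conditioning \cite{CE}. We include the proof.

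\begin{lemma}\label{lem:spectral}
For every $U\subseteq V$ and every $f$, we have $\sum_{u\in U}\big(\cV_U(f)-\cV_{U-u}(f)\big)\leq\eta\,\cV_U(f)$, and each summand is nonnegative.
\end{lemma}

\begin{proof}
Let $\nu$ be as in Theorem \ref{thm:influence}. The maps $\Pi_ug=\E_\nu[g\mid\sigma_u]$ are orthogonal projections on the functions of $\nu$-mean zero. Let $g$ be an eigenfunction of $\sum_{u\in U}\Pi_u$ on this space, with eigenvalue $\lambda>0$, and put $g_v=\Pi_vg$. Then $\lambda g=\sum_vg_v$, and so $\lambda g_u=\sum_v\Pi_ug_v$ for each $u$. Choose $u$ to maximize $\omega=\max g_u-\min g_u$, which is then positive. Let the maximum and minimum be attained at the colors $a$ and $b$. Since $g_v$ depends only on $\sigma_v$, Theorem \ref{thm:influence} gives
\[
\lambda\omega=\sum_{v\in U}\big(\E_\nu[g_v\mid\sigma_u=a]-\E_\nu[g_v\mid\sigma_u=b]\big)\leq\eta\,\omega.
\]
So every eigenvalue is at most $\eta$, which means that $\sum_{u\in U}\Var_\nu(\E_\nu[f\mid\sigma_u])\leq\eta\Var_\nu(f)$. Now average over the coloring of $V\setminus U$. By the law of total variance, the term for $u$ becomes $\cV_U(f)-\cV_{U-u}(f)$.
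\end{proof}

Let $\psi(R)=\cV_{U_R}(f)$, and let $\phi(t)$ be the mean of $\psi(R)$ when $R$ contains each vertex independently with probability $t$. Then $\phi(1)=\Var(f)$. The difference $\psi(R)-\psi(R-u)$ is zero if $u\in N[H]$, and otherwise equals $\cV_{U_R}(f)-\cV_{U_R-u}(f)$. Differentiating the product measure and applying Lemma \ref{lem:spectral}, we get
\[
t\,\phi'(t)=\E\sum_{u\in R}\big(\psi(R)-\psi(R-u)\big)\leq\eta\,\phi(t).
\]
Thus $t^{-\eta}\phi(t)$ is nonincreasing on $(0,1]$, and $\phi(1)\leq\theta^{-\eta}\phi(\theta)$. \hfill$\Box$

\section{Comparison with single-site updates - Proof of Proposition \ref{prop:comparison}}\label{sec:comparison}

We need one lemma on the shape of the components of $G[U_R]$, and one on the dynamics in a component of that shape.

\begin{lemma}\label{lem:core}
With probability at least $1-1/n$, every component $B$ of $G[U_R]$ is the disjoint union of a connected set $K$ and an independent set $I$, where $|K|\leq13\log n/\sqrt k$ and $|I|=O(\sqrt k\log n)$.
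\end{lemma}

Sets $K$ of this size satisfy $|K|+4\leq r$, so (G1) applies to $K$ together with any four further vertices.

\begin{lemma}\label{lem:local}
Let $B=K\cup I$ be as in Lemma \ref{lem:core}. Give each $x\in B$ a list $L_x\subseteq[k]$ of at least $k/3$ colors, and let $\nu$ be uniform on the proper colorings of $G[B]$ from these lists. Write $\cV_v^\nu(f)=\E_\nu[\Var_\nu(f\mid\sigma_{B-v})]$. Then every $f$ satisfies
\[
\Var_\nu(f)\leq3k^{3|K|+1}e^{10|I|/k}\sum_{v\in B}\cV^\nu_v(f).
\]
\end{lemma}

We also use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}: if $f$ is a function of independent random variables $X_i$, then $\Var(f)\leq\sum_i\E[\Var(f\mid X_j,\ j\neq i)]$.

To deduce the proposition, take $R$ as in Lemma \ref{lem:core} and condition on the colors outside $U_R$. The components of $G[U_R]$ are then colored independently, each uniformly from lists. A low degree vertex keeps at least $k/3$ colors in its list. A high degree vertex keeps all $k$, since its neighbors lie in $U_R$. Apply the Efron--Stein inequality across the components and Lemma \ref{lem:local} inside each, and then average over the conditioning. By Lemma \ref{lem:core}, the constant in Lemma \ref{lem:local} is $n^{O(\log k/\sqrt k)}$. This proves Proposition \ref{prop:comparison}.

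\subsection{Small cores - Proof of Lemma \ref{lem:core}}

Let $Z=H\cup R$. Call a connected set $K$ \emph{dense} if $|K\cap Z|\geq|K|/3$. We have $\sqrt k\,|K\cap H|\leq cW(K)$, because $\sqrt k\leq c\TDeg$. We also have $\E\,e^{\sqrt k|K\cap R|}\leq2^{|K|}$, by the choice of $\theta$. Markov's inequality gives
\[
\Pr[K\text{ is dense}]\ \leq\ e^{-\sqrt k|K|/3}\,2^{|K|}e^{cW(K)}\ \leq\ e^{-\sqrt k|K|/4}\,k^{-2|K|}e^{cW(K)}.
\]
If $|K|>12\log n/\sqrt k$, the first factor on the right is at most $n^{-3}$. So by (G2), with probability at least $1-1/n$ every dense set has at most $12\log n/\sqrt k$ vertices. Assume that this is the case.

Let $B$ be a component of $G[U_R]$. Every vertex of $B$ lies in $Z\cap B$ or has a neighbor there. We enlarge $K=Z\cap B$ to a connected set by a standard argument for dominating sets \cite{DM}. While $G[K]$ is disconnected, assign each vertex of $B$ to a component of $G[K]$ that contains it or is adjacent to it. Some edge of $G[B]$ has its endpoints assigned to different components, and adding these endpoints to $K$ reduces the number of components. At the end $K$ is connected and $|K|\leq3|Z\cap B|$. Hence $K$ is dense, and $|K|\leq12\log n/\sqrt k$.

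Every vertex of $B\setminus K$ has a neighbor in $K$. If $B\setminus K$ spanned two edges, then $K$ together with their endpoints would violate (G1). So after moving at most one more vertex into $K$, the set $I=B\setminus K$ is independent. Finally, \eqref{eq:W} gives
\[
|I|\leq\sum_{v\in K}\deg(v)\leq k|K|+W(K)=O(\sqrt k\log n).\tag*{$\Box$}
\]

\subsection{Relaxation in one component - Proof of Lemma \ref{lem:local}}

We project onto the colors of $K$, in the spirit of Markov chain decomposition \cite{JSTV}. By (G1), each vertex of $I$ has at most two neighbors in the connected set $K$. So every proper list coloring $\xi$ of $G[K]$ extends to $B$, and we may define $F(\xi)=\E_\nu[f\mid\sigma_K=\xi]$. We also regard $F$ as a function of $\sigma$. Let $\mathcal{E}=\sum_{v\in B}\cV_v^\nu(f)$, and take norms in $L^2(\nu)$.

Given $\sigma_K$, the colors in $I$ are independent, so the Efron--Stein inequality gives $\|f-F\|^2\leq\sum_{x\in I}\cV^\nu_x(f)$. Also, $\cV_v^\nu(g)$ is the squared norm of an orthogonal projection of $g$. Therefore, for every $v\in K$,
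\begin{equation}\label{eq:split}
\Var_\nu(f)=\|f-F\|^2+\Var_\nu(F)\leq\mathcal{E}+\Var_\nu(F),\qquad
\cV_v^\nu(F)\leq2\cV^\nu_v(f)+2\|f-F\|^2\leq2\mathcal{E}.
\end{equation}

Any two proper list colorings of $G[K]$ are joined by a sequence of proper list colorings, each differing from the previous one at a single vertex. This follows by the induction of \cite{DFFV}. By (G1), every subgraph of $G[K]$ has a vertex $w$ of degree at most two. Follow a recoloring sequence for the subgraph without $w$. Whenever a neighbor is about to take the color of $w$, first move $w$ to a color used by neither itself nor its neighbors. At the end, give $w$ its target color.

A shortest such sequence from a minimizer of $F$ to a maximizer has at most $k^{|K|}$ steps. Hence there are $\xi,\xi'$, differing at a single vertex $v\in K$, with
\[
(F(\xi)-F(\xi'))^2\geq k^{-2|K|}\,\Var_\nu(F).
\]
Together, $\xi$ and $\xi'$ forbid at most three colors at each $x\in I$. So at least $\prod_{x\in I}(|L_x|-3)$ colorings $\zeta$ of $I$ are compatible with both, while $\nu$ is uniform on at most $k^{|K|}\prod_{x\in I}|L_x|$ colorings. For each such $\zeta$, an update at $v$ moves $(\xi,\zeta)$ to $(\xi',\zeta)$ with probability at least $1/k$, and the same is true in the other direction. Since $\cV_v^\nu(F)$ is half the expected squared change of $F$ under this update,
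\[
\cV^\nu_v(F)\ \geq\ k^{-|K|-1}\Big(1-\frac9k\Big)^{|I|}(F(\xi)-F(\xi'))^2\ \geq\ k^{-3|K|-1}e^{-10|I|/k}\,\Var_\nu(F).
\]
Together with \eqref{eq:split}, this gives $\Var_\nu(f)\leq\big(1+2k^{3|K|+1}e^{10|I|/k}\big)\mathcal{E}$. \hfill$\Box$

\section{Conclusions}

Almost quadratic mixing for $k\geq(\alpha+\eps)d$ follows from two first moment properties of the random graph, with the high degree vertices entering the influence bound only through the additive term $Y$. The value of $\alpha$ is essential in one place, Lemma \ref{lem:uniformity}(b). Our argument does not reach the range $k\geq(1+\eps)d$ of \cite{LY,Schiller}. It would be interesting to find an equally direct proof of Theorem \ref{thm:influence} there.

\appendix

\section{Proof of Lemma \ref{lem:gnp}}\label{sec:gnp}

\emph{Property (G1).} The expected number of sets of $s\leq r$ vertices that span more than $s$ edges is at most
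\[
\sum_{s\leq r}\binom ns\binom{\binom s2}{s+1}\Big(\frac dn\Big)^{s+1}
\leq\sum_{s\leq r}\frac sn\Big(\frac{e^2d}2\Big)^{s+1}
\leq\frac{r^2(3k)^{r+1}}{n}=o(1),
\]
since $(3k)^r\leq n^{2/3}$ and $k,r\leq\log n$.

\medskip\noindent
\emph{Property (G2).} We use a routine exponential moment estimate; compare \cite[Lemma 3.4]{LY}. Let $\beta=(\alpha+\eps)/(\alpha+\eps/2)>1$, so that $d\leq\TDeg/\beta$. Choose $t=t(\eps)\in(0,1/2]$ so small that
\[
c:=t-\frac{e^{2t}-1}{2\beta}>0.
\]
Fix a set $A$ of $s$ vertices and a tree $T$ on $A$, and condition on $T\subseteq G$. For $Q\subseteq A$ let $\vol(Q)=\sum_{v\in Q}\deg(v)$. The edges of $T$ contribute at most $2s$ to $\vol(Q)$. Every other pair of vertices is an edge independently with probability $d/n$, and then contributes the number $j\in\{0,1,2\}$ of its endpoints in $Q$. These numbers $j$ sum to at most $n|Q|$, and $e^{tj}-1\leq j(e^{2t}-1)/2$. Hence
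\[
\E\big[e^{t\,\vol(Q)}\mid T\subseteq G\big]\leq e^s\exp\big(d|Q|(e^{2t}-1)/2\big)\leq e^s\exp\big((t-c)\TDeg\,|Q|\big).
\]
For the random set $Q=A\cap H$ we have $W(A)=\vol(Q)\geq\TDeg\,|Q|$, and so $cW(A)\leq t\,\vol(Q)-(t-c)\TDeg\,|Q|$. Summing over all $2^s$ possibilities for $Q$ gives $\E[e^{cW(A)}\mid T\subseteq G]\leq(2e)^s$. Every connected set has a spanning tree, so by Cayley's formula the expectation of the sum in (G2) is at most
\[
\sum_{s\geq1}\binom ns s^{s-2}\Big(\frac dn\Big)^{s-1}\Big(\frac{2e}{k^2}\Big)^s\leq n\sum_{s\geq1}\Big(\frac{2e^2d}{k^2}\Big)^s\leq n.
\]
By Markov's inequality, (G2) fails with probability at most $1/n$.

\medskip\noindent
\emph{Colorability.} Let $G$ be $c$-sparse, and let $A$ be a component of $G[H]$. Then $W(A)\geq k|A|/3$, so \eqref{eq:W} gives $|A|=O(\log n/k)\leq r$. By (G1), $G[A]$ has at most one cycle. Thus $G[H]$ is $3$-colorable, and the coloring extends greedily to the low degree vertices. \hfill$\Box$

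\end{document}
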